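# Interval Temporal Logic Defines Exactly the Universal Second-Order Properties of Infinite Separable Dedekind Complete Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The validity of a formula of Halpern and Shoham's interval logic HS on a linear order is a universal second-order property of that order. We prove the converse for orders that are infinite, separable and Dedekind complete, a class containing all infinite closed sets of reals and all countably infinite ordinals. Over this class, every universal second-order sentence, with relation variables of any arity, has a computable HS correspondent. If point intervals are allowed, the modalities *begins* and *ends* alone express all such properties of the current interval, when that interval belongs to the class. None of the three hypotheses can be dropped. The converse also fails over dense unbounded orders and over weakly discrete unbounded orders, whereas for Venema's logic CDT it holds over all infinite linear orders.

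## 1. Introduction

Correspondence theory asks which properties of frames are expressed by the validity of modal formulas [vB84, GT75]. In interval temporal logic a frame is determined by a linear order, so the question is which properties of time a formula can express. The standard language is the logic HS of Halpern and Shoham [HS91], which has a modality for each of Allen's relations. Its propositional letters range over sets of intervals, so each formula expresses a universal second-order property of the order. These properties have a very restricted form: the relation variables are binary, and the modalities provide no composition of relations.

We show that these restrictions cost nothing on a large and natural class. Let $\mathsf{SC}$ be the class of infinite, separable, Dedekind complete linear orders. It contains $\mathbb N$, $\mathbb Z$, $\mathbb R$, every infinite closed subset of $\mathbb R$, every countably infinite ordinal, and every order obtained from $\mathbb R$ by doubling an arbitrary set of points. Our results are the following.

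1. Over $\mathsf{SC}$, the properties defined by single HS formulas are exactly the universal second-order ones. The translation is computable, and it also applies to properties of a distinguished interval (Theorem 3.5).
2. With point intervals allowed, $\langle B\rangle$ and $\langle E\rangle$ suffice for the universal second-order properties of the current interval, provided that it is an order in $\mathsf{SC}$ (Theorem 3.6).
3. The first result fails if any one of infinity, separability and Dedekind completeness is omitted. It also fails over dense unbounded and over weakly discrete unbounded orders (Section 4).

**Previous Work and Motivations.** Conradie, Durhan and Sciavicco [CDS18, CDS20] classified the first-order languages of points and intervals over linear, weakly discrete, dense and unbounded orders. They present this as a step towards a correspondence theory for interval logics, and they observe that such a theory is still poorly understood. That is the problem taken up here.

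Halpern and Shoham [HS91] gave formulas for particular properties, including density, discreteness and Dedekind completeness. The closest earlier work is Venema's [Ven90]; see also the survey [GMS04]. He proved that HS distinguishes more frames than point-based temporal logics do. He also proved that, at the level of models, no finite set of interval operators is functionally complete over dense orders. Our first result shows that at the level of frames, over $\mathsf{SC}$, no first-order definable operator adds anything to HS. For point-based logics there are Sahlqvist-style theorems [LB22], and Thomason [Tho75] reduced second-order consequence to modal consequence by constructing suitable Kripke frames. In our setting the frame is given, and all coding must take place inside it. We know of no earlier exact description of the HS-definable properties over a comparable class.

Several tools are borrowed. The diagonal enumeration of a grid is standard in two-dimensional modal logic [MR99, RZ01, BKM+17], and so is the use of recurring computations [Har85, HS91]. The encoding in Lemma 3.2 is the level-order encoding of a binary tree [Jac89]. The use of pairing functions to save variables is due to Tarski [TG87], and our result on CDT is a direct application of that idea.

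**Structure of the paper.** Section 2 fixes the notation and introduces a first-order fragment that translates into HS. Section 3 contains the positive results and Section 4 the negative ones. Section 5 assembles them and draws consequences.

## 2. Basics

### 2.1. Syntax and semantics

We work in ZFC. Every linear order $\mathbb D=\langle D,<\rangle$ used as a frame has at least two points. An *interval* is a pair $[a,b]$ with $a<b$. A valuation assigns a set of intervals to each propositional letter. The formula $\langle X\rangle\psi$ holds at $[a,b]$ when $\psi$ holds at some interval of the form shown in Table 1, and $[X]$ is the dual of $\langle X\rangle$.

| $X$ | $A$ | $\bar A$ | $B$ | $\bar B$ | $E$ | $\bar E$ |
|---|---|---|---|---|---|---|
| interval | $[b,c]$ | $[c,a]$ | $[a,c]$, $c<b$ | $[a,c]$, $c>b$ | $[c,b]$, $c>a$ | $[c,b]$, $c<a$ |

*Table 1. The primitive modalities.*

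The other six modalities of HS are compositions of these. A formula is *valid at* $[a,b]$ if it holds there under every valuation, and *valid on* $\mathbb D$ if it is valid at every interval. It is *satisfiable on* $\mathbb D$ if its negation is not valid on $\mathbb D$.

The logic CDT [Ven91] extends HS by three binary operators. At $[a,b]$:

- $\varphi\,\mathsf C\,\psi$ holds if, for some $c\in(a,b)$, $\varphi$ holds at $[a,c]$ and $\psi$ at $[c,b]$;
- $\varphi\,\mathsf D\,\psi$ holds if, for some $c<a$, $\varphi$ holds at $[c,a]$ and $\psi$ at $[c,b]$;
- $\varphi\,\mathsf T\,\psi$ holds if, for some $c>b$, $\varphi$ holds at $[b,c]$ and $\psi$ at $[a,c]$.

**Definition 2.1.** An order is *Dedekind complete* if every nonempty set that is bounded above has a supremum. It is *separable* if some countable set meets every nonempty open interval $(a,b)$. We write $\mathsf{DC}$ for the class of Dedekind complete orders and $\mathsf{SC}$ for the class of its infinite separable members.

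As in [CDS20], $\mathsf{Lin}$, $\mathsf{Den}$, $\mathsf{Dis}$ and $\mathsf{Unb}$ are the classes of all, dense, weakly discrete and unbounded orders. Weakly discrete means that every non-maximal point has an immediate successor, and dually. We write $\mathbb A\cdot\mathbb B$ for the sum of copies of $\mathbb A$ indexed by $\mathbb B$.

A *universal second-order* (USO) formula has the form $\forall R_1\dots\forall R_n\,\theta$, where $\theta$ is first-order and the $R_i$ have arbitrary arities. *Existential second-order* (ESO) formulas are defined dually. Since intervals are pairs of points, it makes no difference whether $\theta$ uses $<$ alone or the full two-sorted language of [CDS20]. We reserve the symbols $\Sigma^1_1$ and $\Pi^1_1$ for the lightface analytical hierarchy.

**Definition 2.2.** A logic is *correspondence-complete* over a class $\mathrm C$ if, for every USO sentence $\sigma$, it has a formula that is valid on exactly those members of $\mathrm C$ that satisfy $\sigma$.

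Equivalently, for every ESO sentence $\sigma$, some formula is satisfiable on exactly the members of $\mathrm C$ that satisfy $\sigma$. Correspondence-completeness passes to subclasses. In the other direction, the standard translation expresses the validity of any HS or CDT formula by a USO sentence.

### 2.2. Inward formulas and enforceable properties

We expand orders by binary relations, and treat a unary predicate as the diagonal of a binary one.

**Definition 2.3.** The *inward formulas* have their free variables among $x,y$. They are generated from the atomic formulas in $x,y$ by the Boolean connectives, $\exists x$, $\exists y$, the exchange of $x$ and $y$, and the operation
$$\Diamond\theta(x,y)\ :=\ \exists z\,\big(z\text{ is strictly between }x\text{ and }y\ \wedge\ \theta(x,z)\big).$$
A *condition* is an inward sentence. It *enforces* a property of structures $(\mathbb D,\bar R)$ over $\mathrm C$ if, for $\mathbb D\in\mathrm C$, the property holds exactly when $(\mathbb D,\bar R)$ has an expansion satisfying the condition.

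Enforceable properties are closed under conjunction, disjunction and existential quantification of relations.

**Lemma 2.4.** *From a condition $\chi$ one can compute an HS formula $\chi^*$, with letters $R^{ij}$ for each symbol $R$ and $i,j\in\{0,1\}$, with the following property. On any order and at any interval, $\chi^*$ holds under exactly those valuations that arise from expansions satisfying $\chi$ by the rule*
$$R^{ij}\text{ holds at }[a_0,a_1]\iff R(a_i,a_j).$$

*Proof.* A valuation arises from an expansion exactly when all intervals with an endpoint $c$ agree about $R(c,c)$. With $p=R^{00}$ and $p'=R^{11}$, this says that
$$(p\to[B]p\wedge[\bar B]p\wedge[\bar A]p')\ \wedge\ (p'\to[E]p'\wedge[\bar E]p'\wedge[A]p)$$
holds everywhere. "Everywhere" is expressible, since any interval can be reached from any other in at most four steps along $B,\bar B,E,\bar E$.

For inward $\theta$ we define formulas $\theta^{ij}$ that hold at $[a_0,a_1]$ exactly when $\theta(a_i,a_j)$. Atomic formulas and connectives are immediate, and exchanging the variables exchanges the superscripts. The remaining clauses are:
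$$\begin{aligned}
(\exists y\,\theta)^{0j}&=\theta^{00}\vee\theta^{01}\vee\langle B\rangle\theta^{01}\vee\langle\bar B\rangle\theta^{01}\vee\langle\bar A\rangle\theta^{10},\\
(\exists y\,\theta)^{1j}&=\theta^{11}\vee\theta^{10}\vee\langle E\rangle\theta^{10}\vee\langle\bar E\rangle\theta^{10}\vee\langle A\rangle\theta^{01},\\
(\Diamond\theta)^{01}&=\langle B\rangle\theta^{01},\qquad(\Diamond\theta)^{10}=\langle E\rangle\theta^{10},\qquad(\Diamond\theta)^{00}=(\Diamond\theta)^{11}=\bot.
\end{aligned}$$
Let $\chi^*$ be the conjunction of $\chi^{01}$ and the agreement formulas. ∎

Partial functions are represented by their graphs. An atomic formula containing an undefined term counts as false. For $P\subseteq D$, let $s_P$ be the partial function sending a point of $P$ to its immediate successor in $P$. Its graph is given by the inward formula $P(x)\wedge P(y)\wedge x<y\wedge\neg\Diamond P(y)$.

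**Lemma 2.5.** *Let $\theta,\eta$ be inward formulas.*

1. *"There are no $x$ and $y<y'$ with $\theta(x,y)$ and $\eta(x,y')$" is expressed by a condition.*
2. *Being a partial function is expressed by a condition. For a partial function $f$, the formulas $y=f(x)$, $y<f(x)$, $y>f(x)$ and $\theta(x,f(x))$ are inward. Being injective, weakly increasing or strictly increasing is expressed by a condition.*
3. *If $f$ is injective and $\operatorname{dom}f\subseteq P$, then $f'=f\circ s_P$ is expressed by a condition.*

*Proof.* (1) A counterexample with $x<y<y'$ is detected by $x<y\wedge\eta\wedge\Diamond\theta$. One with $y<y'<x$ is detected by $y<x\wedge\theta\wedge\Diamond\eta$. Otherwise $y\le x<y'$ or $y<x\le y'$, and the two witnesses can be quantified separately.

(2) Let $F$ be the graph of $f$. Functionality is (1) with $\theta=\eta=F$, and injectivity is the functionality of the converse. The formula $y<f(x)$ is equivalent to
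$$\big(x\le y\wedge\neg F\wedge\neg\Diamond F\wedge\exists y(x<y\wedge F)\big)\ \vee\ \big(y<x\wedge(\Diamond F\vee\exists y(x\le y\wedge F))\big).$$
This also yields $y>f(x)$, and $\theta(x,f(x))$ is $\exists y(F\wedge\theta)$. For monotonicity use (1), taking $x=f(y)$ for $\eta$, and $x<f(y)$ or $x\le f(y)$ for $\theta$.

(3) Require that $f'$ be injective with domain $s_P^{-1}[\operatorname{dom}f]$. For each $x$ in its range, require that $f'^{-1}(x)<f^{-1}(x)$ and that no $y\in P$ lie strictly between these two points. ∎

We can therefore use formulas such as $f(x)<g(x)$, $P(f(x))$ and $f(y)<x<g(y)$, as well as images, preimages and inverses of injections. We shall do so without further comment.

### 2.3. Strategy

Lemma 2.5 provides neither $f(x)<g(y)$ nor $f(g(x))$. Thus we cannot simply guess a code for $\mathbb D$, or a pairing function on $D$, and then check the guess.

For a countable set we avoid this difficulty by enumerating it according to a fixed rule. The rule involves only consecutive steps, and it makes the whole order recoverable from two bits per step. A Turing machine can then examine these bits. For an uncountable order we use the countable case to install a rigid countable scaffold. Dedekind completeness fills its gaps with a copy of the irrationals, and the scaffold determines continuous tupling functions on that copy. Separability lets us transfer the order to the copy, where any ESO sentence can be evaluated.

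For the negative results we use two operations that preserve satisfiability in HS: taking the union of two cofinal submodels, and splicing two models of uncountable length.

## 3. Completeness Results in the Class $\mathsf{SC}$

All constructions in this section are effective, with $\Sigma^1_1$ sets given by indices.

### 3.1. Definability of sets of words

**Lemma 3.1.** *Let $\Gamma$ be finite and let $S\subseteq\Gamma^\omega$ be $\Sigma^1_1$. The following is enforceable over $\mathsf{DC}$: $N$ has order type $\omega$, and the sets $N_\gamma$ $(\gamma\in\Gamma)$ partition $N$ and spell a word of $S$.*

*Proof.* Require that $N$ have a least element and that $s_N$ be total on $N$. Require also that, whenever $N$ has a point below $x$ and a point $\ge x$, it have a greatest point below $x$. Every set of type $\omega$ satisfies these conditions. Conversely, if $N$ had a point beyond its first $\omega$ points, the supremum of those points would violate the last condition. We identify $N$ with $\omega$.

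Next take sets $F,L\subseteq N$ such that $F\cap L=\{0\}$, and $n\in L$ exactly when $n+1\in F$. They cut $N$ into consecutive blocks, with first points in $F$ and last points in $L$. Only block $0$ is a singleton. Require increasing bijections
$$u:N\to N\setminus L,\qquad v:N\to N\setminus F,$$
such that $n\in F$ exactly when $u(n)\in F$. Then $u$ maps block $k$ onto block $k+1$ without its last point, so by induction block $k$ has $k+1$ points. Name them $(0,k),(1,k-1),\dots,(k,0)$. Now $N$ is the grid $\omega\times\omega$, with
$$u(i,j)=(i,j+1),\qquad v(i,j)=(i+1,j).$$
Its bottom row is $L$ and its left column is $F$. Conversely, this grid satisfies the requirements.

By Kleene's normal form [Rog67], there is a computable relation $T$ such that $w\in S$ exactly when some $h\in\omega^\omega$ satisfies $T(w{\restriction}n,h{\restriction}n)$ for all $n$. Consider a nondeterministic Turing machine that starts with $w$ on its tape, guesses the values of $h$ in turn, and enters a special state after each successful test of $T$. It has a run visiting that state infinitely often exactly when $w\in S$.

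As usual, a run is recorded by colouring the grid with finitely many colours, subject to constraints on adjacent cells, on the bottom row and on the left column. These constraints are conditions. An increasing bijection $N\to L$ lets us require that the input be the word spelled by the sets $N_\gamma$. Finally, require that the cells carrying the special state be cofinal in $N$. ∎

### 3.2. Definability of properties of countable subsets

**Lemma 3.2.** *Let $\mathcal K$ be an isomorphism-invariant $\Sigma^1_1$ set of linear orders on $\omega$ with $m$ unary predicates. The following is enforceable over $\mathsf{DC}$: $\mathbb D$ has a subset of type $\omega$, and the restriction of $(\mathbb D,P_1,\dots,P_m)$ to $Q$ is isomorphic to a member of $\mathcal K$.*

*Proof.* Let $Q$ be countably infinite, let $q_0,q_1,\dots$ be distinct points of $Q$, and put $Q_n=\{q_0,\dots,q_n\}$. The points of $Q_n$ cut $Q\setminus Q_n$ into finitely many nonempty pieces, which we call the *$n$-gaps*. An $n$-gap is *pending* if it lies above a point of $Q_n$ that is greater than $q_n$. Consider the following rule.

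> (R) The point $q_{n+1}$ lies in the leftmost pending $n$-gap or, if none is pending, in the leftmost $n$-gap.

*Some enumeration of $Q$ obeys (R).* Fix any listing of $Q$, and always choose the first listed point of the prescribed gap. If $q_{n+1}$ is chosen in the gap $G$, the pending $(n+1)$-gaps are exactly the $n$-gaps to the right of $G$. The process therefore consists of finite sweeps from left to right. Each sweep chooses one point from every gap present at its start. In particular it chooses the first listed point that was still unused, so every point is eventually chosen.

*An enumeration obeying (R) can be decoded.* Let $\varepsilon_n^-$ and $\varepsilon_n^+$ record whether an $n$-gap is adjacent to $q_n$ on the left and on the right. Let $w(n)$ consist of these two bits and the truth values of the $P_i(q_n)$. Suppose that we know the arrangement of the points of $Q_n$ and the $n$-gaps. Then (R) identifies the gap containing $q_{n+1}$, and $w(n+1)$ tells us which of its two remnants are nonempty. Hence a fixed algorithm computes from $w$ the structure induced on $\omega$ by $n\mapsto q_n$. The set $S$ of words that this algorithm decodes to a member of $\mathcal K$ is $\Sigma^1_1$.

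*The rule and the word are expressible.* Take $N$ as in Lemma 3.1, a bijection $q:N\to Q$, and $q'=q\circ s_N$, using Lemma 2.5(3). For $x\in N$ put
$$\mathrm{Old}(x,y):=q^{-1}(y)\le x,\qquad \mathrm{New}(x,y):=q^{-1}(y)>x.$$
Let $t^+(x)$ be the least old point above $q(x)$, let $t^-(x)$ be the greatest old point below $q(x)$, and let $\ell(x)$ be the greatest old point below $q'(x)$. Each is undefined when there is no candidate. These partial functions exist because only finitely many points are old at $x$, and their definitions are conditions. Put
$$\mathrm{Pend}:=\mathrm{New}\wedge y>t^+(x),\qquad \mathrm{El}:=\mathrm{Pend}\vee(\mathrm{New}\wedge\neg\exists y\,\mathrm{Pend}).$$
Then (R) says that every $x\in N$ satisfies
$$\mathrm{El}(x,q'(x))\wedge\neg\exists y\,(\mathrm{El}(x,y)\wedge y<\ell(x)).$$
The bit $\varepsilon^+$ is defined by $\exists y\,(\mathrm{New}\wedge y>q(x)\wedge\neg(y>t^+(x)))$, and $\varepsilon^-$ is defined symmetrically. It remains to enforce $w\in S$ by Lemma 3.1. ∎

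### 3.3. Definability of tuples

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. A *$k$-coder* on a nonempty set $J\subseteq D$ consists of maps $\pi_i:J\to J$ for $i\in[k]$, and $\rho_\alpha:J\to J$ for $\alpha:[k]\to[k]$, such that
$$\pi=(\pi_1,\dots,\pi_k):J\to J^k\text{ is a bijection},\qquad \pi_i\circ\rho_\alpha=\pi_{\alpha(i)}.$$

**Lemma 3.3.** *For each ESO sentence $\sigma$ about orders with unary predicates $\bar U$, there are $k$ and a condition with the following property. An order equipped with $\bar U$ and a $k$-coder on $J$ has an expansion satisfying the condition if and only if $(J,<,\bar U)\models\sigma$.*

*Proof.* Choose $k$ so that $\sigma$ uses only the variables $v_1,\dots,v_k$ and, after padding, only $k$-ary relation variables. Represent each relation variable $R$ by the set $T_R=\pi^{-1}[R]$. For each first-order subformula $\psi$, introduce a set $T_\psi\subseteq J$, intended to be $\{x:\psi(\pi(x))\}$.

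The atoms $v_i<v_j$, $v_i=v_j$ and $U(v_i)$ are expressed by $\pi_i(x)<\pi_j(x)$, $\pi_i(x)=\pi_j(x)$ and $U(\pi_i(x))$. The atom $R(v_{\alpha(1)},\dots,v_{\alpha(k)})$ is expressed by $T_R(\rho_\alpha(x))$. Connectives become Boolean operations on sets.

For $\exists v_i\psi$, let $\alpha$ move $i$ to another index and fix all other indices. Then $\rho_\alpha(x)=\rho_\alpha(x')$ exactly when $\pi(x)$ and $\pi(x')$ agree outside coordinate $i$. So we require
$$T_{\exists v_i\psi}=\rho_\alpha^{-1}\big[\rho_\alpha[T_\psi]\big].$$
By induction, these conditions give each $T_\psi$ its intended value. Finally, require that the set for the first-order part of $\sigma$ be $J$. ∎

Let $\mathbb J$ be the ordered set of irrationals in $(0,1)$.

**Lemma 3.4.** *For each $k\ge2$ there is a condition such that, for $\mathbb D\in\mathsf{DC}$:*

1. *in every expansion satisfying it, designated symbols form a $k$-coder on a set $J$ isomorphic to $\mathbb J$;*
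2. *such an expansion exists if $\mathbb D$ contains a copy of $\mathbb Q$.*

*Proof.* Continued fractions identify $\mathbb J$ homeomorphically with the space of sequences of positive integers. Splitting a sequence according to positions modulo $k$ gives a $k$-coder on $\mathbb J$. Let $\mathcal F$ be the finite set of its maps, all of which are continuous. We shall reproduce them inside $\mathbb D$.

*The scaffold.* Partition $\mathbb Q\cap(0,1)$ computably into triples $(a_n,b_n,c_n)$ that form a dense subset of $(0,1)^3$. To do so, alternate between using up the next unused rational and choosing three unused rationals as a point of the next rational box. For $F\in\mathcal F$ put
$$W_F^-=\{n: F\ge c_n\text{ on }\mathbb J\cap(a_n,b_n)\},\qquad W_F^+=\{n: F\le c_n\text{ on }\mathbb J\cap(a_n,b_n)\}.$$
These sets are arithmetical, because by continuity it suffices to test the irrationals whose digits are eventually $1$. Continuity and the density of the triples give, for $\xi\in\mathbb J$,
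$$\sup\{c_n:n\in W_F^-,\ a_n<\xi<b_n\}=F(\xi)=\inf\{c_n:n\in W_F^+,\ a_n<\xi<b_n\}.\tag{1}$$

Obtain $\Omega$ from $\mathbb Q\cap(0,1)$ by replacing each of $a_n,b_n,c_n$ with a chain of $n+1$ points. Colour these three chains *left*, *right* and *value*, respectively. Give the chain of $c_n$ the further colour $W_F^\pm$ whenever $n\in W_F^\pm$. The structure $\Omega$ has an arithmetical presentation, so being isomorphic to it is $\Sigma^1_1$. By Lemma 3.2 we can enforce that a coloured subset $Q$ of $D$ is isomorphic to $\Omega$. We identify the two.

*Linking the triples.* Require a bijection $g$ from the value points onto the left points such that $g\circ s_Q=s_Q\circ g$ as partial functions. To express this, introduce $g'=g\circ s_Q$ by Lemma 2.5(3). Then say that $g'(x)$ is defined exactly when $g(x)$ has a successor in $Q$, and that in this case $g(x)<g'(x)$ with no point of $Q$ between them.

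Such a $g$ is an isomorphism of successor graphs. The components of these graphs are the chains, and a chain of a given colour is determined by its length. Hence $g$ maps the chain of $c_n$ onto that of $a_n$. In the same way we obtain a map $h$ taking the chain of $c_n$ onto that of $b_n$.

*The irrationals.* For $\xi\in\mathbb J$, let $\hat\xi$ be the supremum in $\mathbb D$ of the chains of the rationals below $\xi$. It lies strictly above all those chains and strictly below all the others. So $\xi\mapsto\hat\xi$ is an order embedding. Its range $J$ consists of the points $x\notin Q$ such that:

- $Q$ has points on both sides of $x$;
- for each $y<x$, some point of $Q$ lies in $(y,x)$;
- for each $y\in Q$ above $x$, some point of $Q$ lies in $(x,y)$.

Indeed, such an $x$ determines an irrational cut of the chains and is the supremum of its lower part. This description is inward.

*The functions.* For each $F\in\mathcal F$ require a total function $f:J\to J$ such that, for $x\in J$ and value points $y$ with $g(y)<x<h(y)$,
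$$W_F^-(y)\to y<f(x)\qquad\text{and}\qquad W_F^+(y)\to y>f(x).$$
By (1), and because $F(\xi)$ is irrational, the unique solution is $f(\hat\xi)=\widehat{F(\xi)}$. This proves the first assertion.

If $\mathbb D$ contains $\mathbb Q$, it contains copies of $\omega$ and of the order of $\Omega$. All the objects just described then exist, which proves the second. ∎

### 3.4. Definability of all universal second-order properties

**Theorem 3.5.** *HS is correspondence-complete over $\mathsf{SC}$, by a computable translation. Moreover, from a USO formula $\sigma(u,v)$ one can compute an HS formula $\varphi$ such that, for all $\mathbb D\in\mathsf{SC}$ and $a<b$ in $\mathbb D$,*
$$\varphi\text{ is valid at }[a,b]\iff\mathbb D\models\sigma(a,b).$$

*Proof.* We first show that every ESO sentence $\tau$ about orders with unary predicates $\bar P$ is enforceable over $\mathsf{SC}$. We give three conditions. Each implies $\tau$ over $\mathsf{SC}$, and whenever $\tau$ holds, at least one can be satisfied. Their disjunction $\chi$ then enforces $\tau$.

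The models of $\tau$ with domain $\omega$ form an invariant $\Sigma^1_1$ set. Lemma 3.2 with $Q=D$ therefore covers the countable orders that contain a copy of $\omega$. Its order dual covers the remaining countably infinite orders.

For the third condition, take a coder on $J$ as in Lemma 3.4, with $k$ to be fixed below. Require a weakly increasing map $e:D\to J$ and a set $V$ such that
$$a<a'\text{ and }e(a)=e(a')\quad\Longrightarrow\quad a\notin V\text{ and }a'\in V.$$
This is expressible by Lemma 2.5(1). Put $U_0=e[D\setminus V]$ and $U_1=e[V]$. Then $\mathbb D$ is isomorphic to $(U_0\times\{0\})\cup(U_1\times\{1\})$, ordered lexicographically. Each $P_i$ is likewise recorded by the two sets $e[P_i\setminus V]$ and $e[P_i\cap V]$.

Thus $\tau$ is equivalent to an ESO sentence about $J$ with these unary predicates: split each quantifier into two, and each $r$-ary relation variable into $2^r$. Lemma 3.3 supplies $k$ and a condition for this sentence. The resulting conjunction implies $\tau$.

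Suppose now that $\mathbb D\in\mathsf{SC}$ is uncountable and $\tau$ holds. Let $\{z_n:n\in\omega\}$ witness separability, and put
$$e_0(a)=\sum_{z_n<a}2^{-n}.$$
This map is weakly increasing. If $a<b<c$, then some $z_n$ lies in $(a,c)$, so $e_0(a)<e_0(c)$. Hence its fibres have at most two points. Its range is an uncountable set of reals and so contains a copy of $\mathbb Q$. Therefore $\mathbb D$ contains one too, and the coder exists.

Since $\mathbb J$ contains a Cantor set, there is an order embedding of $\mathbb R$ into $J$. Let $e$ be its composite with $e_0$, and let $V$ consist of the upper points of the two-point fibres. This satisfies the third condition.

For a USO sentence $\sigma$, apply this to $\tau=\neg\sigma$ and take $\varphi=\neg\chi^*$. For $\sigma(u,v)$, let $\tau$ say that $P_1$ and $P_2$ are singletons whose elements falsify $\sigma$, and take $\varphi=\neg(\chi^*\wedge P_1^{00}\wedge P_2^{11})$. ∎

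In the *non-strict semantics* the point intervals $[c,c]$ are admitted as well. A formula using only $\langle B\rangle$ and $\langle E\rangle$ sees nothing outside the current interval. The next theorem shows that it can say everything about the inside that the standard translation allows.

**Theorem 3.6.** *From a USO sentence $\sigma$ one can compute a formula $\varphi$, using only $\langle B\rangle$ and $\langle E\rangle$, with the following property in the non-strict semantics. If the points of $[a,b]$ form an order in $\mathsf{SC}$, then $\varphi$ is valid at $[a,b]$ exactly when that order satisfies $\sigma$.*

*Proof.* Take the condition $\chi$ for $\neg\sigma$, interpret it in the order $[a,b]$, and modify Lemma 2.4 as follows. The formula $\mathit{pt}=[B]\bot$ defines the point intervals. The formula
$$\mathrm{beg}\,\psi=(\mathit{pt}\wedge\psi)\vee\langle B\rangle(\mathit{pt}\wedge\psi)$$
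evaluates $\psi$ at the left endpoint, and $\mathrm{end}\,\psi$ is defined symmetrically. Store $R(c,c)$ at $[c,c]$ and read it with these operators, so that no agreement formula is needed. In the clauses for $\Diamond$, restrict both modalities to proper intervals.

The clauses for $\exists y$ only ask whether a formula $\psi$ holds at some proper subinterval of $[a,b]$ that starts, or ends, at a given endpoint. Store the answer to the first question in a fresh letter $p_\psi$ at point intervals. With $\psi'=\psi\wedge\neg\mathit{pt}$, its value is fixed by requiring
$$\mathrm{beg}\,p_\psi\leftrightarrow(\psi'\vee\langle B\rangle\psi')$$
at $[a,b]$ and at all its $E$-successors. The second question is symmetric. Let $\varphi$ be the negation of the conjunction of these requirements and the modified $\chi^{01}$. ∎

For comparison, when composition is available a coder can be specified directly, as in [TG87].

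**Proposition 3.7.** *CDT is correspondence-complete over the class of all infinite linear orders.*

*Proof.* Lemma 2.4 extends to CDT with the operation $\exists z(\theta(x,z)\wedge\eta(z,y))$ added to Definition 2.3. Its translation with superscript $01$ is
$$(\theta^{00}\wedge\eta^{01})\vee(\theta^{01}\wedge\eta^{11})\vee(\theta^{01}\,\mathsf C\,\eta^{01})\vee(\theta^{10}\,\mathsf D\,\eta^{01})\vee(\eta^{10}\,\mathsf T\,\theta^{01}).$$
Superscript $10$ is symmetric, and the diagonal cases reduce to $\exists y$.

We can now use nested terms, and we can say that a pair of functions $(\lambda,\mu)$ is a bijection $D\to D^2$. Put $\pi_i=\lambda\mu^{i-1}$ for $i<k$ and $\pi_k=\mu^{k-1}$, and require $\pi_i\rho_\alpha=\pi_{\alpha(i)}$. This specifies a $k$-coder on $D$, and it can be satisfied on every infinite set. Apply Lemma 3.3 with $J=D$. ∎

## 4. Incompleteness Results outside the Class $\mathsf{SC}$

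The *future* of a point $a$ is the order $\{z:z\ge a\}$. A point is *solitary* if it has neither an immediate successor nor an immediate predecessor. We use two properties:

- $\sigma_0$: all solitary points have isomorphic futures;
- $\sigma_1$: all points have isomorphic futures.

Both are ESO, since one relation of arity four can list the isomorphisms.

For $r\in\{2,3\}^\omega$ let
$$\mathbb L_r=1+\mathbb Z+r(0)+\mathbb Z+r(1)+\cdots,$$
where a number denotes a finite chain. Its only solitary point is its first. Call two points equivalent if finitely many points lie between them. The sizes of the finite classes of $\mathbb L_r$ are then $1,r(0),r(1),\dots$, so $\mathbb L_r$ determines $r$.

A well-ordered sum of Dedekind complete orders with least elements is Dedekind complete. This applies to $\mathbb L_r=(1+\mathbb Z)+(r(0)+\mathbb Z)+\cdots$, and hence to all well-ordered sums of such orders.

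### 4.1. Orders that are not Dedekind complete

Suppose that $\varphi$ is satisfied on a computable order $\mathbb D$ with domain $\omega$. Let $\mathfrak N$ be $(\omega,+,\cdot)$ expanded by the valuation of the letters of $\varphi$. Every elementary extension $\mathfrak M$ of $\mathfrak N$ carries an order $\mathbb D^{\mathfrak M}$ with a valuation. We call a subset of $\mathfrak M$ *cofinal* if it is cofinal in the arithmetical order.

**Lemma 4.1.** *Let $K_1,K_2$ be cofinal elementary substructures of $\mathfrak M$, and let $X$ be the suborder $K_1\cup K_2$ of $\mathbb D^{\mathfrak M}$. At each interval of $X$, every HS formula in the letters of $\varphi$ has the same truth value in $X$ as in $\mathbb D^{\mathfrak M}$. In particular, $\varphi$ is satisfiable on $X$.*

*Proof.* By induction on formulas, it suffices to find witnesses for diamonds in $X$. Suppose that $\langle B\rangle\psi$ holds at $[a,b]$ in $\mathbb D^{\mathfrak M}$, with witness $[a,c]$, and that $a\in K_i$. Choose $m\in K_i$ arithmetically above $c$. Consider the points $c'$ arithmetically below $m$ such that $a<c'$ and $\psi$ holds at $[a,c']$. They form a nonempty definable set that is finite in the sense of $\mathfrak M$.

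This set has a least element $c_0$ in $\mathbb D^{\mathfrak M}$. Being definable from $a$ and $m$, the point $c_0$ belongs to $K_i$, and $a<c_0\le c<b$. For $\bar B$ take the greatest element instead. The cases $E$ and $\bar E$ are symmetric, with $b$ fixed. The cases $A$ and $\bar A$ involve only one endpoint and follow from elementarity. ∎

**Lemma 4.2.** *HS is not correspondence-complete over the countably infinite orders, over $\mathsf{Den}\cap\mathsf{Unb}$, or over $\mathsf{Dis}\cap\mathsf{Unb}$.*

*Proof.* Fix a computable $r\in\{2,3\}^\omega$ in which every finite word occurs. In the three cases let $\mathbb A$ be $\mathbb L_r$, $\mathbb Q$ and $\mathbb Z$, respectively, and let $\mathbb D=\mathbb A\cdot\mathbb Z$, with its natural computable presentation. It satisfies $\sigma_0$ in the first case and $\sigma_1$ in the others. Let $\varphi$ be satisfiable on $\mathbb D$. We shall satisfy $\varphi$ on an order of the relevant class in which the property fails.

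By compactness, $\mathfrak N$ has an elementary extension $\mathfrak M_0$ of size greater than $2^{\aleph_0}$ containing, for each $s\in\{2,3\}^\omega$, an element $d_s$ with
$$r(d_s+n)=s(n)\quad\text{for all standard }n.$$
Form an elementary chain in which $\mathfrak M_{n+1}$ has an element $m_n$ above all of $\mathfrak M_n$, and let $\mathfrak M$ be its union. Write $H(Y)$ for the definable closure of $Y\cup\{m_n:n\in\omega\}$. Least witnesses are definable, so $H(Y)$ is a cofinal elementary substructure.

Let $K^*=H(\{d_s:s\in\{2,3\}^\omega\})$, which has size $2^{\aleph_0}$. Choose $c\notin K^*$ and let $K_2=H(\{c\})$, which is countable. Say that $s$ *occurs* in $K$ if some $d\in K$ satisfies $r(d+n)=s(n)$ for all standard $n$. Choose an $s$ that does not occur in $K_2$, and put $d=d_s$. Let $K_1=H(\{d\})$ in the first case and $K_1=K^*$ in the other two. Then
$$d\in K_1\setminus K_2,\qquad c\in K_2\setminus K_1.$$

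By Lemma 4.1, $\varphi$ is satisfiable on $X=K_1\cup K_2$. The order $\mathbb D^{\mathfrak M}$ is a sum of blocks $\mathbb A^{\mathfrak M}$, and the index of a block is definable from any of its points. Hence the blocks with indices $d-1,d,d+1$ meet $X$ in copies of $\mathbb A^{K_1}$. Those with indices $c-1,c,c+1$ meet $X$ in copies of $\mathbb A^{K_2}$.

*First case.* Here $X$ is countable. The first points of blocks $c$ and $d$ are solitary, and each of these blocks extends exactly up to the next solitary point. So $\sigma_0$ would give $\mathbb A^{K_1}\cong\mathbb A^{K_2}$. But the order $\mathbb L_r^K$ determines which sequences occur in $K$: they are the sequences in $\{2,3\}^\omega$ given by the sizes of consecutive finite classes. Since $s$ occurs in $K_1$ and not in $K_2$, the property $\sigma_0$ fails.

*Second and third cases.* The order $X$ is unbounded. For $\mathbb A=\mathbb Q$ it is dense, by Lemma 4.1 applied to $\langle B\rangle\top$. For $\mathbb A=\mathbb Z$ it is weakly discrete, since each $K_i$ contains the immediate neighbours of its points.

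In block $c$, the interval from $0$ to $m_0$ is countably infinite. We claim that every interval starting at the point $0$ of block $d$ is finite or uncountable, so that $\sigma_1$ fails. For $\mathbb Q$, each $[0,\epsilon]$ contains the points $\epsilon/(j+1)$ with $j\in K^*$. For $\mathbb Z$, let $n\in K^*$ be nonstandard. For each $t\in\{2,3\}^\omega$, encode in binary the $\lfloor\log_2n\rfloor$ letters of $r$ starting at $d_t$. This gives $2^{\aleph_0}$ distinct elements of $K^*$ below $n$. ∎

### 4.2. Orders that are not separable

**Lemma 4.3.** *HS is not correspondence-complete over the infinite Dedekind complete orders.*

*Proof.* Each order $\mathbb D_r=\mathbb L_r\cdot\omega_1$ is Dedekind complete and satisfies $\sigma_0$. Suppose that $\varphi$ is satisfiable on all of them, and fix a model on each. Let $\tau_r(a,z)$ be the *type* of $[a,z]$, that is, the set of subformulas of $\varphi$ true there. Let $S_a$ be the set of types that equal $\tau_r(a,z)$ for unboundedly many $z$.

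In $\mathbb D_r$, a set is bounded above exactly when it is countable. For each $a$ there is a bound after which only types in $S_a$ occur, and before which each of them has occurred. Closing under these bounds in $\omega$ steps, we split $\mathbb D_r$ into a head $H_r$, made of countably many whole blocks, and a tail $T_r$. We arrange that $\varphi$ holds at an interval of $H_r$ and that, for all $a\in H_r$,
$$\{\tau_r(a,z):z\in T_r\}=S_a\subseteq\{\tau_r(a,z):a<z\in H_r\}.\tag{2}$$

For $z\in T_r$ put
$$u_r(z)=\big(\{\tau_r(a,z):a\in H_r\},\ \{\tau_r(a,z):a\in T_r,\ a<z\}\big).$$
There are finitely many possible values. So we can choose $r\ne s$ such that $u_r$ and $u_s$ take the same values, and take the same values uncountably often.

There is a map $\nu:T_s\to T_r$ with $u_r(\nu(z))=u_s(z)$ for all $z$, such that
$$\text{for all }a\in H_r\text{ and }t\in S_a,\quad\tau_r(a,\nu(z))=t\text{ for uncountably many }z.\tag{3}$$
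Indeed, for each pair $(a,t)$ choose $z_{a,t}\in T_r$ such that $\tau_r(a,z_{a,t})=t$ and the value $u_r(z_{a,t})$ is taken uncountably often. There are countably many pairs. We can therefore reserve for them disjoint uncountable subsets of $T_s$ on which $u_s$ has the matching value, and send each subset to its $z_{a,t}$. Elsewhere choose any point with the matching value.

Now label the intervals of $H_r+T_s$. Keep the old types inside $H_r$ and inside $T_s$, and label $[a,z]$, for $a\in H_r$ and $z\in T_s$, by $\tau_r(a,\nu(z))$. We check that the labels obey the truth clauses of the modalities. The clauses for $B,\bar B,\bar A$ at intervals starting at a point, and for $E,\bar E,A$ at intervals ending there, involve only intervals having that point as an endpoint. So we can check one point at a time.

Let $a\in H_r$. By (2) and (3), the new intervals $[a,z]$ have labels in $S_a$, and each such label occurs unboundedly often. Each new interval thus sees, along $B,\bar B,\bar A$, the same sets of labels as an old interval from $a$ into the tail with the same label. The intervals inside $H_r$ see the same sets of labels as before.

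Let $z\in T_s$, and recall that $u_r(\nu(z))=u_s(z)$. A new interval $[a,z]$ sees, along $E$ and $\bar E$, the same sets of labels as $[a,\nu(z)]$ did. Its label is also that of an old interval ending at $z$, so its $\langle A\rangle$-formulas are correct. The intervals inside $T_s$ again see the same sets of labels as before.

Hence the labels are the true types under the valuation they induce, and $\varphi$ is satisfiable on $H_r+T_s$. This order is Dedekind complete. It violates $\sigma_0$, because $\mathbb L_r\not\cong\mathbb L_s$. ∎

### 4.3. Finite orders

**Lemma 4.4.** *Neither HS nor CDT is correspondence-complete over the finite orders.*

*Proof.* There is a constant $c$ such that, for every fixed formula, satisfiability on the $n$-point order can be tested in nondeterministic time $O(n^c)$: guess a valuation and evaluate the subformulas. In terms of the binary length $m$ of $n$, this is time $O(2^{cm})$.

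By [JS74], every set of positive integers in $\mathrm{NTIME}(2^{O(m)})$ is a first-order spectrum, and so is defined by an ESO sentence. By the nondeterministic time hierarchy theorem [SFM78], some such set is not accepted in nondeterministic time $O(2^{cm})$. ∎

## 5. Harvest: The Picture for HS and CDT

**Theorem 5.1.** *Table 2 states correctly whether HS and CDT are correspondence-complete over each class listed.*

| Class of linear orders | HS | CDT |
|---|---|---|
| infinite, separable and Dedekind complete | yes | yes |
| infinite and separable | no | yes |
| infinite and Dedekind complete | no | yes |
| separable and Dedekind complete | no | no |
| countably infinite | no | yes |
| $\mathsf{Den}$, $\mathsf{Unb}$, $\mathsf{Den}\cap\mathsf{Unb}$, $\mathsf{Dis}\cap\mathsf{Unb}$ | no | yes |
| $\mathsf{Lin}$, $\mathsf{Dis}$ | no | no |

*Table 2. Correspondence-completeness.*

*Proof.* The positive entries follow from Theorem 3.5 and Proposition 3.7. The negative ones follow from Lemmas 4.2–4.4, since failure passes to superclasses. ∎

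The theorem has a consequence for the question of whether points should be included in an interval semantics.

**Corollary 5.2.** *Consider any modal logic of points and intervals whose operators have first-order truth definitions over the order. Every subclass of $\mathsf{SC}$ defined by one of its formulas is defined by an HS formula, without point intervals.*

*Proof.* The standard translation expresses validity by a USO sentence. Apply Theorem 3.5. ∎

This covers non-strict HS, CDT and the two-sorted logic of [BGS11]. On countable orders, the definable classes can be described in purely recursion-theoretic terms. A *code* of a countably infinite order is an isomorphic copy with domain $\omega$.

**Corollary 5.3.** *An isomorphism-closed class of countably infinite Dedekind complete orders is defined, among such orders, by an HS formula if and only if its set of codes is $\Pi^1_1$.*

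*Proof.* Dedekind completeness and the validity of a formula are USO properties, and hence are $\Pi^1_1$ on codes. Conversely, apply Lemma 3.2 and its order dual, with $Q=D$, to the orders outside the class. Translate the disjunction by Lemma 2.4 and negate. ∎

The following example needs no restriction on the orders.

**Corollary 5.4.** *There is a single HS formula that is valid on a linear order exactly when that order is isomorphic to a computable ordinal.*

*Proof.* The codes of computable ordinals form a $\Pi^1_1$ set, since they are the well-orders into which some computable well-order does not embed. Let $\chi_1$ be the condition of Lemma 3.2 for the remaining orders on $\omega$. Let $\chi_2$ say that a fresh predicate is nonempty and has no least element.

The condition $\chi_2$ can be satisfied exactly on the orders that are not well-orders. Well-orders are Dedekind complete, and on them $\chi_1$ can be satisfied exactly when the order type is at least $\omega_1^{\mathrm{CK}}$, the first non-computable ordinal. Take $\neg(\chi_1\vee\chi_2)^*$. ∎

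## 6. Conclusions

Over infinite, separable, Dedekind complete orders, frame definability in HS coincides with universal second-order definability. Each of the three hypotheses is needed. In particular, CDT defines strictly more classes than HS over countably infinite, dense or unbounded orders, although the two logics agree over $\mathsf{SC}$. Three questions remain open.

1. Which sets of Allen's modalities are minimally correspondence-complete over $\mathsf{SC}$? An answer would be the second-order counterpart of the classification in [CDS18, CDS20].
2. Does Theorem 3.6 hold without point intervals? Its proof uses them to connect the intervals ending at a point with those starting there.
3. Which classes are HS-definable over all linear orders? Section 4 gives two obstructions, but not a characterization.

## References

[BGS11] P. Balbiani, V. Goranko and G. Sciavicco. Two-sorted point-interval temporal logics. *Electronic Notes in Theoretical Computer Science* 278, 2011.

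[BKM+17] D. Bresolin, A. Kurucz, E. Muñoz-Velasco, V. Ryzhikov, G. Sciavicco and M. Zakharyaschev. Horn fragments of the Halpern–Shoham interval temporal logic. *ACM Transactions on Computational Logic* 18(3), 2017.

[CDS18] W. Conradie, S. Durhan and G. Sciavicco. An integrated first-order theory of points and intervals over linear orders (Part I). *Logical Methods in Computer Science* 14(2), 2018.

[CDS20] W. Conradie, S. Durhan and G. Sciavicco. An integrated first-order theory of points and intervals over linear orders (Part II). *Logical Methods in Computer Science* 16(2), 2020.

[GMS04] V. Goranko, A. Montanari and G. Sciavicco. A road map of interval temporal logics and duration calculi. *Journal of Applied Non-Classical Logics* 14, 2004.

[GT75] R. Goldblatt and S. K. Thomason. Axiomatic classes in propositional modal logic. In *Algebra and Logic*, Lecture Notes in Mathematics 450, Springer, 1975.

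[Har85] D. Harel. Recurring dominoes: making the highly undecidable highly understandable. *Annals of Discrete Mathematics* 24, 1985.

[HS91] J. Y. Halpern and Y. Shoham. A propositional modal logic of time intervals. *Journal of the ACM* 38(4), 1991.

[Jac89] G. Jacobson. Space-efficient static trees and graphs. In *Proceedings of FOCS*, 1989.

[JS74] N. D. Jones and A. L. Selman. Turing machines and the spectra of first-order formulas. *Journal of Symbolic Logic* 39, 1974.

[LB22] R. Li and F. Belardinelli. A Sahlqvist-style correspondence theorem for linear-time temporal logic. arXiv:2206.05973, 2022.

[MR99] M. Marx and M. Reynolds. Undecidability of compass logic. *Journal of Logic and Computation* 9, 1999.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[RZ01] M. Reynolds and M. Zakharyaschev. On the products of linear modal logics. *Journal of Logic and Computation* 11, 2001.

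[SFM78] J. I. Seiferas, M. J. Fischer and A. R. Meyer. Separating nondeterministic time complexity classes. *Journal of the ACM* 25, 1978.

[TG87] A. Tarski and S. Givant. *A Formalization of Set Theory without Variables*. American Mathematical Society, 1987.

[Tho75] S. K. Thomason. Reduction of second-order logic to modal logic. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 21, 1975.

[vB84] J. van Benthem. Correspondence theory. In *Handbook of Philosophical Logic*, volume II, Reidel, 1984.

[Ven90] Y. Venema. Expressiveness and completeness of an interval tense logic. *Notre Dame Journal of Formal Logic* 31(4), 1990.

[Ven91] Y. Venema. A modal logic for chopping intervals. *Journal of Logic and Computation* 1(4), 1991.
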